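# Limits of Privacy-preserving ADMM via Objective Perturbation and Decaying Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed machine learning, servers exchange many messages computed from the same private data. To keep privacy losses from accumulating over ADMM iterations, Wang, Ishii, Du, Cheng and Chen add a random linear term to each objective once, and add Gaussian noise with variance proportional to $\rho^t$ to the $t$-th message. We determine how far this design can be taken for logistic regression in dimension $d$. If the one-time perturbation comes from any linear space of dimension less than $d(d+3)/2$, the transcript gives the features no differential privacy, whatever $\rho$ is. This dimension is attained. A small random quadratic makes the entire infinite transcript differentially private when $\rho>r_*^4$, where $r_*$ is the worst-case convergence factor of noise-free ADMM. The threshold is sharp, since for $\rho<r_*^4$ no small perturbation of that dimension works. For $r_*^4<\rho\le r_*^2$, privacy costs an arbitrarily small loss in the worst-case linear convergence rate. We also characterize exactly which pairs of objectives the transcript separates.

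## I. Introduction

Distributed machine learning lets several servers train one classifier without pooling their users' records. The alternating direction method of multipliers (ADMM) is attractive for this task because it converges linearly on smooth, strongly convex problems. Each iteration, however, publishes another function of the same records. Linear convergence needs geometrically decaying message noise, and composition theorems then give an infinite privacy loss.

Wang et al. [1] address this with a two-phase framework. In Phase 1, users randomize their labels. In Phase 2, each server adds a secret linear term to its objective and runs ADMM with message noise whose variance shrinks by a factor $\rho$ per iteration. The message noise is meant to cover the transient, and the linear term to cover the limit. Remarks 1 and 2 of [1] assert that the features thereby obtain approximate differential privacy (DP). No proof is given for the transcript.

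Two effects govern this design. First, the neighbors' noise probes a server's objective on the same scale as the noise protecting its replies, so every iteration leaks information about the Hessian at the optimum. Second, a transient of size $r^t$ makes third derivatives contribute about $r^{2t}$ to a message. The noise has size $\rho^{t/2}$, which suggests a threshold at $\rho=r^4$.

We make three contributions.

1. **Exact disclosure.** The transcript laws of two objectives are either equivalent or mutually singular. We give a necessary and sufficient condition for every $\rho$ (Theorem 1).
2. **A lower bound.** The one-time perturbation needs dimension at least $d(d+3)/2$. If $\rho<r_*^{2k}$ with $k\ge2$, a small perturbation needs $(k-1)d$ further dimensions (Theorem 2 and Corollary 1). The perturbation in [1] has dimension $d$.
3. **A matching construction.** For $\rho>r_*^4$ and enough records per server, a quadratic perturbation gives DP over the infinite horizon with linear convergence (Theorems 3 and 4). Its dimension is exactly $d(d+3)/2$.

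Section II reviews earlier work, and Section III sets up the problem. Section IV proves the disclosure results. Section V gives the construction and its performance, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Works

Dynamic DP for ADMM [2] protects each iteration separately. Infinite-horizon guarantees for perturbed messages have been obtained under various restrictions. Huang et al. [3] use summable step sizes, which leave an error even without noise. Wang and Nedić [4] use diminishing step sizes and require adjacent gradients to agree near the optimum. The linearly convergent schemes of Ding et al. [5] and Maithripala et al. [6] require adjacent objectives to differ by an affine function. Replacing a feature vector in logistic regression generally satisfies neither adjacency condition.

Nozari et al. [7] show that vanishing message noise alone cannot make an asymptotically stable algorithm private. They instead privatize the whole objective through an infinite expansion. The functional mechanism [8] replaces the objective by a noisy polynomial approximation. For average consensus, where the dynamics are linear, Mo and Murray [9] characterize what decaying noise discloses.

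Linear objective perturbation is due to Chaudhuri et al. [10]. Later analyses cover the exact or approximate minimizer [11] and a single gradient descent iterate [12]. Cortild and Cartis [13] use a random quadratic perturbation to release one solution. We borrow the change of variables of [10], and the observation used in [11], [12] that a linear model shifts the noise only along the two differing records. To our knowledge, the minimal dimension and the threshold for protecting a whole transcript are new.

Our other tools are the Lyapunov function of Shi et al. [14], the martingale criterion for absolute continuity [15], and three classical devices: Carleman linearization, Koenigs limits and instrumental variables.

## III. Preliminaries and Problem Statement

### A. System Setting

There are $n\ge2$ servers on a connected undirected graph $\mathcal G$. Server $i$ has neighbor set $\mathcal N_i$, degree $N_i$, and $m$ records $(x_{ij},y_{ij})$ with $x_{ij}\in\mathbb R^d$ and $\|x_{ij}\|\le1$. Here $y_{ij}\in\{-1,1\}$ is the label reported in Phase 1, which flips the true label with probability $1/(1+e^{\epsilon_0})$.

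The modified logistic loss of [1], an instance of the unbiased loss in [16], is
$$\phi_y(z)=\log\bigl(2\cosh\tfrac z2\bigr)-\tfrac12\Lambda yz,\qquad \Lambda=\frac{e^{\epsilon_0}+1}{e^{\epsilon_0}-1}.$$
It satisfies
$$|\phi_y'|\le\Lambda,\quad |\phi_y'(z)-z\phi_y''(z)|\le\Lambda,\quad 0<\phi_y''\le1,\quad |\phi_y'''|\le1. \tag{1}$$
The second bound holds because $\tanh u-u\operatorname{sech}^2u$ increases from $-1$ to $1$. For $\mu>0$, the local objective is
$$J_i(w)=\frac1m\sum_{j=1}^m\phi_{y_{ij}}(x_{ij}^{\mathrm T}w)+\frac\mu2\|w\|^2 .$$

A function on $\mathbb R^d$ is *regular* if it is real-analytic and its Hessian lies between two positive multiples of the identity. For a profile $f=(f_1,\dots,f_n)$ of regular functions, $w^*=w^*(f)$ denotes the minimizer of $\sum_if_i$.

### B. Perturbed ADMM Algorithm

Fix $\beta,V>0$ and $\rho\in(0,1)$. Put $q=\sqrt\rho$ and $\sigma_t=Vq^{t-1}$. Starting from $\tilde w_i(0)=\gamma_i(0)=0$, the algorithm of [1] is
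$$\begin{aligned}
u_i(t)&=-\gamma_i(t)+\beta\textstyle\sum_{l\in\mathcal N_i}(\tilde w_i(t)+\tilde w_l(t)),\\
w_i(t+1)&=F_{f_i}(u_i(t)),\\
\tilde w_i(t+1)&=w_i(t+1)+\sigma_{t+1}\xi_i(t+1),\\
\gamma_i(t+1)&=\gamma_i(t)+\beta\textstyle\sum_{l\in\mathcal N_i}(\tilde w_i(t+1)-\tilde w_l(t+1)).
\end{aligned}\tag{2}$$
The $\xi_i(t)$ are independent $N(0,I_d)$ vectors. At server $i$, $F_g$ denotes the inverse of $w\mapsto\nabla g(w)+2\beta N_iw$. That map is strongly monotone and Lipschitz for regular $g$. Hence, with $w=F_{f_i}(u)$,
$$2\beta\|F_{f_i}(u)-F_g(u)\|\le\|\nabla(f_i-g)(w)\|\le C_g\|F_{f_i}(u)-F_g(u)\|. \tag{3}$$
The *transcript* is $(\tilde w(t))_{t\ge1}$, and $P_f$ is its law. It determines all $\gamma_i(t)$ and $u_i(t)$.

**Error dynamics.** Let $L_\pm$ be the degree matrix plus or minus the adjacency matrix, tensored with $I_d$. The noise-free iteration has the fixed point $\tilde w_i=w^*$, $\gamma_i=-\nabla f_i(w^*)$. The deviation $e_t$ of $(\tilde w(t),\gamma(t))$ from it lies in $\mathcal X=\mathbb R^{nd}\times\operatorname{range}L_-$ and obeys
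$$e_{t+1}=\Phi(e_t)+v_{t+1},\qquad v_t=\sigma_tB\xi(t),\qquad B\xi=(\xi,\beta L_-\xi).$$
Here $\Phi$ is analytic and $\Phi(0)=0$. A *noise-free run* is an orbit of $\Phi$ from any point of $\mathcal X$.

For a block-diagonal $H\succ0$, define the linear map $A(H):(w,\gamma)\mapsto(w^+,\gamma^+)$ on $\mathcal X$ by
$$(H+\beta L_++\beta L_-)w^+=\beta L_+w-\gamma,\qquad \gamma^+=\gamma+\beta L_-w^+. \tag{4}$$
Then $A:=D\Phi(0)=A(H(f))$, where $H(f)=\operatorname{diag}(\nabla^2f_i(w^*))$. Let $r(f)$ be the spectral radius of $A$. With $\Pi_i$ the projection onto the block $w_i$, put $r_i(f)=\limsup_t\|\Pi_iA^t\|^{1/t}$.

**Lemma 1.** *Let $f$ be regular. Choose $\underline c,\overline c>0$ so that $\underline cI\preceq\nabla^2f_i\preceq\overline cI$ and $\|\nabla^2f_i(w)-\nabla^2f_i(w^*)\|\le\overline c\|w-w^*\|$ for all $i,w$.*

*(i) We have $\frac13\le r(f)=\max_ir_i(f)\le\theta_0$, where $\theta_0<1$ depends only on $\mathcal G,\beta,\underline c,\overline c$.*

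*(ii) Let $\max\{r(f),q\}\le\theta_1<\theta<1$. For every initial error, every noise realization and all $t\ge1$,*
$$\|e_t\|+\|w_i(t)-w^*\|\le Y^C\theta^t,\qquad Y=2+\|e_0\|+\sum_{k\ge1}(q/\theta)^k\|\xi(k)\|.$$
*The constant $C$ depends only on $\mathcal G,d,\beta,V,q,\underline c,\overline c,\theta_1,\theta$.*

Appendix A gives the proof. The worst-case convergence factor without Phase 2 perturbations is
$$r_*=\sup\{r(J):\text{all }m\text{ and all data sets}\}\in[\tfrac13,1).$$
It does not depend on $\rho$ or $V$.

### C. Privacy-preserving Problem

**One-time perturbations.** Each server draws $p_i$ from a finite-dimensional linear space $\mathcal V$ of analytic functions, independently of the message noise. It then runs (2) with $f_i=J_i+p_i$. The law of $(p_1,\dots,p_n)$ is arbitrary, provided $f$ is almost surely regular. In [1], $\mathcal V$ consists of the linear functions.

The perturbation is *$\tau$-small* if, almost surely, $\|\nabla p_i(0)\|\le\tau$ and $\sup_w\|\nabla^2p_i(w)\|\le\tau$ for all $i$. For $\tau\le\mu/4$, strong convexity and (1) give
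$$\|w^*(J)\|\le\Lambda/\mu,\qquad \|w^*(f)-w^*(J)\|+\|H(f)-H(J)\|\le C_{\mu,\Lambda}\tau. \tag{5}$$

**Privacy violators.** As in [1], the other servers follow the protocol and try to infer the records of server $i$. Their *view* is the transcript together with $(f_l)_{l\ne i}$. It determines their own noises $\xi_l(t)$.

**Definition 1.** The scheme is *$(\epsilon,\delta)$-DP* if, for every $i$, all data sets $\mathcal D,\mathcal D'$ differing in one record of server $i$, and every measurable set $\mathcal O$ of views,
$$\Pr\nolimits_{\mathcal D}[\mathcal O]\le e^\epsilon\Pr\nolimits_{\mathcal D'}[\mathcal O]+\delta.$$

By the monotone class theorem, this is equivalent to the same inequality at every finite horizon. We ask for which $\mathcal V$ and $\rho$ it can hold with $\delta<1$. Write $M_d=d(d+3)/2$.

## IV. Privacy Disclosure Analysis

Fix a regular $f$, a number $\theta\in(\max\{r(f),q\},1)$, and an integer $K\ge2$ with $\theta^K<q$. Call a sequence *negligible* if it is $O(q_1^t)$ for some $q_1<q$.

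For $j\in\{1,2\}$, let $\mathcal P_j$ be the space of complex polynomials on $\mathcal X$ whose terms have degrees between $j$ and $K$. Let $U\psi$ be the degree-$K$ Taylor polynomial of $\psi\circ\Phi$ at $0$. Then $U$ is a linear operator on each $\mathcal P_j$.

Almost surely $\|\xi(t)\|=O(t)$, so Lemma 1 makes $\|e_t\|^{K+1}$, $\|e_t\|\|v_{t+1}\|$ and $\|v_t\|^2$ negligible. Taylor's theorem therefore gives, simultaneously for all $\psi\in\mathcal P_1$,
$$\psi(e_{t+1})=U\psi(e_t)+D\psi(0)v_{t+1}+\text{negligible}. \tag{6}$$
The same relation holds on noise-free runs with $v_t=0$.

### A. Disclosure Caused by the Noise

Fix a server $i$ and a neighbor $l$. The neighbor can test a guess $g$ for $f_i$ by correlating the residuals
$$R_g(t)=\sigma_t^{-1}\bigl(\tilde w_i(t)-F_g(u_i(t-1))\bigr)$$
with its own noise. Call a regular $g$ *plausible* if $\|R_g(t)\|=O(t)$ and
$$\frac1T\sum_{t=1}^TR_g(t+1)\,\xi_l(t+j)^{\mathrm T}\to0\quad\text{for every integer }j\ge0.$$
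Plausibility depends only on the view.

**Lemma 2.** *Almost surely, $f_i$ is plausible, and for every plausible $g$ the difference $h=f_i-g$ satisfies*
$$\nabla h(w^*)=0,\qquad\nabla^2h(w^*)=0,\qquad\|\nabla h(w_i(t))\|=O(tq^t).$$

The proof is in Appendix B. The exceptional null set does not depend on $g$, which will let us exclude a continuum of perturbations at once.

### B. Disclosure Caused by the Transient

For $\psi\in\mathcal P_1$, put $\nu(\psi)=\limsup_t\|U^t\psi\|^{1/t}$. This is the spectral radius of $U$ on the span of $\psi,U\psi,U^2\psi,\dots$.

**Lemma 3.** *Let $j\in\{1,2\}$, $\psi\in\mathcal P_j$ and $\nu=\nu(\psi)$.*

*(i) If $j=2$ and $\nu<q$, then $\psi(e_t)$ is negligible almost surely, and also on every noise-free run.*

*(ii) If $\nu>q$, or if $j=2$ and $\nu=q$, then $\limsup_t\nu^{-t}|\psi(e_t)|>0$ almost surely, and also on some noise-free run.*

Appendix C gives the proof. Lemmas 2 and 3 together identify what decaying noise hides.

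**Theorem 1.** *Let $f,f'$ be regular and differ only at server $i$, and put $h=f_i-f_i'$. The laws $P_f$ and $P_{f'}$ are equivalent if*

*(a) $\nabla h(w^*)=0$ and $\nabla^2h(w^*)=0$, and*

*(b) $\sum_t\rho^{-t}\|\nabla h(w_i(t))\|^2<\infty$ on every noise-free run of $f$.*

*Otherwise they are mutually singular. If $\rho>r(f)^4$, then (a) implies (b). If $\rho\le r_i(f)^4$, then some $f'$ satisfies (a) but not (b).*

*Proof.* Suppose (a) fails. By Lemma 2, $f_i'$ is plausible with probability one under $P_{f'}$ and with probability zero under $P_f$. The laws are singular.

Now assume (a). Under $P_f$, the log-likelihood ratio of the first $T$ messages is
$$\mathcal L_T=\sum_{t\le T}a_t^{\mathrm T}\xi_i(t)+\frac{S_T}2,\qquad a_t=\frac{(F_{f_i}-F_{f_i'})(u_i(t-1))}{\sigma_t},\qquad S_T=\sum_{t\le T}\|a_t\|^2. \tag{7}$$
The first sum is a martingale with predictable variation $S_T$. It converges where $S_\infty<\infty$, and it is $o(S_T)$ where $S_\infty=\infty$. The part of $P_f$ singular to $P_{f'}$ is its restriction to $\{\mathcal L_T\to\infty\}$ [15, Ch. VII, §§5–6]. That part therefore has mass $P_f[S_\infty=\infty]$.

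By (3), $S_\infty$ is finite exactly when the series in (b) converges along the noisy run. Let $\psi_1,\dots,\psi_d$ be the degree-$K$ Taylor polynomials of the coordinates of $e\mapsto\nabla h(w^*+\Pi_ie)$. By (a), they lie in $\mathcal P_2$, and $\nabla h(w_i(t))$ differs negligibly from $(\psi_k(e_t))_k$. Lemma 3 leaves two cases.

- If $\max_k\nu(\psi_k)<q$, then (b) holds and $P_f\ll P_{f'}$.
- Otherwise (b) fails and $P_f\perp P_{f'}$.

The alternative between absolute continuity and singularity also applies to the reversed pair. Hence the first case gives equivalence.

If $\rho>r(f)^4$, choose $\theta$ with $\theta^4<\rho$. Then (a) gives $\|\nabla h(w_i(t))\|=O(\theta^{2t})$, which implies (b).

If $\rho\le r_i(f)^4$, choose a coordinate vector $b$ with $\limsup_t\|b^{\mathrm T}\Pi_iA^t\|^{1/t}=r_i(f)$. Take $h(w)=c\sin^3(b^{\mathrm T}(w-w^*))$, with $c>0$ small enough that $f_i'$ is regular. For the corresponding $\psi_k$, the quadratic part of $U^t\psi_k$ is $3c(b^{\mathrm T}\Pi_iA^te)^2$. Thus $\nu(\psi_k)\ge r_i(f)^2\ge q$. ∎

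### C. Lower Bound on the Perturbation

Let $\Omega_1$ be the sure event. For $k\ge2$, let
$$\Omega_k=\{w^*(f)\ne0,\ \rho<r_i(f)^{2k}\},$$
which depends on the data and the one-time perturbations only.

**Theorem 2.** *Let $k\ge1$ and $\dim\mathcal V<M_d+(k-1)d$. Fix any data set $\mathcal D$ and any record $(x,y)$ of server $i$. Obtain $\mathcal D'$ by replacing $x$ with $x'$. For Lebesgue-almost every $x'$ in the unit ball, there is a set $\mathcal O$ of views with*
$$\Pr\nolimits_{\mathcal D'}[\mathcal O]=0,\qquad\Pr\nolimits_{\mathcal D}[\mathcal O]\ge\Pr\nolimits_{\mathcal D}[\Omega_k].$$

*Proof.* Let $J_i'$ be the objective of server $i$ under $\mathcal D'$. Let $\mathcal A_{x'}$ be the set of views for which some regular member of $J_i'+\mathcal V$ is plausible. The set of such pairs $(x',\text{view})$ is a projection of a Borel set, so it is universally measurable. Lemma 2 gives $\Pr_{\mathcal D'}[\mathcal A_{x'}]=1$, and we take $\mathcal O$ to be the complement of $\mathcal A_{x'}$.

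By Fubini's theorem, it suffices to fix an outcome in $\Omega_k$ under $\mathcal D$, outside a null set, and show that its view lies in $\mathcal A_{x'}$ only for a null set of $x'$.

Let $\mathcal T$ be the space of real polynomials in $z\in\mathbb R^d$ with terms of degrees $1,\dots,k+1$. Write $\mathsf Tg\in\mathcal T$ for the Taylor polynomial of $g(w^*+z)-g(w^*)$.

*Step 1. There is a subspace $\mathcal Z\subset\mathcal T$ of codimension at least $M_d+(k-1)d$ that contains $\mathsf T(f_i-g)$ for every plausible $g$.*

For $k=1$, Lemma 2 allows $\mathcal Z=\{0\}$. Let $k\ge2$, so that $r_i(f)\ge r_i(f)^k>q$. If $\psi$ is a coordinate of $\Pi_ie$, the linear part of $U^t\psi$ is $\psi\circ A^t$. Some coordinate therefore has $\nu(\psi)\ge r_i(f)$.

Put $z_t=w_i(t)-w^*=\Pi_ie_t+O(tq^t)$. Lemma 3(ii) gives $\limsup_t\|z_t\|^{1/t}\ge r_i(f)$. Choose a subsequence on which $tq^t=o(\|z_t\|^k)$ and $z_t/\|z_t\|$ tends to a unit vector $\bar z$.

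Let $\mathcal Z$ consist of those $P\in\mathcal T$ that have no terms of degree 1 or 2 and satisfy $\nabla P(z_t)=o(\|z_t\|^k)$ on this subsequence. By Lemma 2 and Taylor's theorem, it contains every $\mathsf T(f_i-g)$ with $g$ plausible.

Let $P_j$ be the lowest-degree homogeneous part of a nonzero $P\in\mathcal Z$. Dividing by $\|z_t\|^{j-1}$ shows that $\nabla P_j(\bar z)=0$. On the other hand, for $b\ne0$ the form $(b^{\mathrm T}z)(\bar z^{\mathrm T}z)^{j-1}$ has gradient $b+(j-1)(b^{\mathrm T}\bar z)\bar z\ne0$ at $\bar z$. These forms for $3\le j\le k+1$, together with all forms of degrees 1 and 2, span a space of dimension $M_d+(k-1)d$ that meets $\mathcal Z$ only in $0$.

*Step 2. Almost every $x'$ is excluded.*

By the dimension assumption, some nonzero linear functional $\ell$ on $\mathcal T$ vanishes on $\mathcal Z+\mathsf T\mathcal V$. If the view lies in $\mathcal A_{x'}$, then $\ell(\mathsf T(J_i-J_i'))=0$. This says $\Gamma(x')=\Gamma(x)$, where
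$$\Gamma(b)=\sum_{j=1}^{k+1}\phi_y^{(j)}(b^{\mathrm T}w^*)\,\ell_j(b),\qquad \ell_j(b)=\frac{\ell\bigl((b^{\mathrm T}z)^j\bigr)}{j!}.$$
Each $\ell_j$ is a form of degree $j$. They are not all zero, since powers of linear forms span $\mathcal T$.

We claim that $\Gamma$ is not constant. If $w^*=0$, then $k=1$, and the claim follows from $\phi_y'(0)\ne0$ and $\phi_y''(0)\ne0$. If $w^*\ne0$, take the largest $j$ with $\ell_j\ne0$, and choose $b$ with $\ell_j(b)\ne0$ and $b^{\mathrm T}w^*\ne0$. For each $j'\ge1$, the function $\phi_y^{(j')}$ is meromorphic with a pole of order exactly $j'$ at $\pi\sqrt{-1}$. Hence $c\mapsto\Gamma(cb)$ extends to a meromorphic function with a pole of order $j$, which proves the claim.

A level set of a nonconstant analytic function on $\mathbb R^d$ has measure zero. ∎

**Corollary 1.** *(i) If $\dim\mathcal V<M_d$, the scheme is not $(\epsilon,\delta)$-DP for any $\rho$, $m$, $\epsilon$ and $\delta<1$.*

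*(ii) Let $k\ge2$ and $\rho<r_*^{2k}$. There are $\tau>0$ and $m_0$ such that, for $m\ge m_0$, no $\tau$-small perturbation with $\dim\mathcal V<M_d+(k-1)d$ gives $(\epsilon,\delta)$-DP for any $\epsilon$ and $\delta<1$.*

*Proof.* Part (i) is Theorem 2 with $k=1$.

For (ii), choose a data set with $r(J)^{2k}>\rho$. We have $w^*(J)=0$ only if $\sum_{i,j}y_{ij}x_{ij}=0$, so after moving one feature slightly we may assume $w^*(J)\ne0$. Choose $i$ with $r_i(J)=r(J)$. Choose $c\in(\rho^{1/(2k)},r(J))$ that is not the modulus of an eigenvalue of $A(H(J))$.

The inequality $r_i>c$ says that $\Pi_i$ does not annihilate the spectral projection for the eigenvalues of modulus above $c$. This projection is continuous in $H$ near $H(J)$, so the inequality persists nearby.

For large $m$, repeat each server's records in nearly equal proportions. The resulting $w^*$ and $H$ converge to the original ones as $m\to\infty$. By (5), $\Pr[\Omega_k]=1$ for large $m$ and small $\tau$, and Theorem 2 applies. ∎

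**Remark 1.** Since $d<M_d$, the feature guarantee asserted in [1] fails for the transcript under every distribution of the linear term. Averaging over Phase 1 does not restore it. One allows all $2^m$ label patterns in the definition of $\mathcal A_{x'}$, and Step 2 then yields finitely many level sets. The Phase 1 guarantee for the labels is unaffected.

## V. Framework Design and Performance Analysis

### A. Quadratic Perturbation

Theorem 1 suggests randomizing the gradient and the Hessian at the optimum. For $\zeta=(\eta,E)$ with $\eta\in\mathbb R^d$ and $E$ symmetric, put
$$p_\zeta(w)=\eta^{\mathrm T}w+\tfrac12w^{\mathrm T}Ew,\qquad\|\zeta\|_\Lambda^2=\Lambda^{-2}\|\eta\|^2+\|E\|_F^2 .$$
These functions form a space of dimension $M_d$. Each server independently draws $\zeta$ with density
$$\pi(\zeta)\propto e^{-\|\zeta\|_\Lambda^2/(2s^2)}\,\mathbf 1\{\|\eta\|<\tau,\ \|E\|<\tau\},\qquad s=\frac{10\kappa}{m\epsilon},\quad\kappa=\sqrt{2\log\frac{64}\delta}. \tag{8}$$
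The iteration (2) is unchanged.

Fix adjacent data sets differing at server $i$, and put $\Delta=J_i-J_i'$. Fix also $\tau$-small perturbations at the other servers, with $\tau\le\mu/4$. Let $w^*(\zeta)$ be the optimum when $f_i=J_i+p_\zeta$, and define
$$\Psi(\zeta)=\zeta+\Theta(w^*(\zeta)),\qquad\Theta(w)=\bigl(\nabla\Delta(w)-\nabla^2\Delta(w)w,\ \nabla^2\Delta(w)\bigr).$$

**Lemma 4.** *Let $m\ge4\Lambda/\tau$. On $\{\|\eta\|<\tau/2,\ \|E\|<\tau/2\}$, the map $\Psi$ is smooth and injective, has Jacobian determinant $1$, and takes values where $\pi>0$. Moreover, $h=(J_i+p_\zeta)-(J_i'+p_{\Psi(\zeta)})$ satisfies*
$$\|\nabla h(w)\|\le\|w-w^*(\zeta)\|^2/m\quad\text{for all }w. \tag{9}$$

The proof is in Appendix D. Because $\Psi$ preserves volume, the Jacobian penalty of linear objective perturbation [10] does not arise.

**Theorem 3.** *Let $r_*^4<\rho<1$. For every sufficiently small $\tau>0$ there is a constant $C$, depending only on $\mathcal G,d,\beta,\mu,\Lambda,V,\rho,\tau$, with the following property. If $\epsilon,\delta\in(0,1)$ and*
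$$m\epsilon\ge C\log^C(64/\delta), \tag{10}$$
*then (2) with the perturbation (8) is $(\epsilon,\delta)$-DP.*

*Proof.* Choose $\max\{r_*,q\}<\theta_1<\theta<\sqrt q$, which is possible because $\rho>r_*^4$. The spectral radius is uniformly continuous on compact sets. By (5), for small $\tau\le\mu/4$, every perturbed profile has $r(f)\le\theta_1$. The constants in Lemma 1 and the norm $\|e_0\|$ are then bounded independently of $m$, the data and the perturbations. Condition on the other servers' perturbations.

*Step 1. The one-time perturbation.* Let $x,x'$ be the features of the differing records. By (1),
$$\Psi(\zeta)-\zeta=\frac1m\sum_{j=1}^4c_j(\zeta)b_j,\qquad|c_j|\le1.$$
Here the $b_j$ are the fixed vectors $(\Lambda x,0)$, $(\Lambda x',0)$, $(0,xx^{\mathrm T})$ and $(0,x'x'^{\mathrm T})$, each with $\|b_j\|_\Lambda\le1$. Let
$$\mathcal B=\{\|\eta\|<\tau/2,\ \|E\|<\tau/2,\ |\langle\zeta,b_j\rangle_\Lambda|<s\kappa\text{ for all }j\}.$$
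Under the untruncated Gaussian, the inner-product conditions fail with probability at most $8e^{-\kappa^2/2}=\delta/8$. Condition (10) ensures $\Lambda s(\sqrt{M_d}+\kappa)<\tau/2$, so the norm conditions also fail with probability at most $\delta/8$. Truncation only increases the probability of $\mathcal B$, so $\int_{\mathcal B}\pi\ge1-\delta/4$. On $\mathcal B$,
$$\log\frac{\pi(\zeta)}{\pi(\Psi(\zeta))}\le\frac{4\kappa}{ms}+\frac8{m^2s^2}\le\frac\epsilon2. \tag{11}$$

*Step 2. The messages.* Fix $\zeta\in\mathcal B$. Let $P_\zeta$ and $P'_{\Psi(\zeta)}$ be the transcript laws with $J_i+p_\zeta$ and $J_i'+p_{\Psi(\zeta)}$ at server $i$. By (3), (9) and Lemma 1, the quantities in (7) satisfy
$$\|a_t\|\le\frac{\|w_i(t)-w^*\|^2}{2\beta m\sigma_t},\qquad S_\infty\le\frac{Y^{C_1}}{m^2}\sum_{t\ge1}\Bigl(\frac{\theta^4}\rho\Bigr)^t.$$
The series converges because $\theta^4<\rho$.

The variable $Y$ has bounded mean and is a Lipschitz function of the Gaussian noise, with bounded Lipschitz constant. Thus $Y\le C_2\kappa$ with probability at least $1-\delta/4$. On that event, $S_\infty\le\bar S:=C_3\kappa^{C_3}/m^2$.

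The exponential martingale inequality gives
$$\Pr\Bigl[\sum_{t\le T}a_t^{\mathrm T}\xi_i(t)>\kappa\sqrt{\bar S},\ S_T\le\bar S\Bigr]\le e^{-\kappa^2/2}\le\frac\delta4 .$$
Condition (10) ensures $\kappa\sqrt{\bar S}+\bar S/2\le\epsilon/2$. Hence $P_\zeta[\mathcal L_T>\epsilon/2]\le\delta/2$ for every $T$. It follows, first for finite-horizon events and then for all events, that
$$P_\zeta[\mathcal O]\le e^{\epsilon/2}P'_{\Psi(\zeta)}[\mathcal O]+\delta/2. \tag{12}$$

*Step 3. Combination.* By (11), (12) and the change of variables in Lemma 4,
$$\Pr\nolimits_{\mathcal D}[\mathcal O]\le\delta+e^\epsilon\int_{\mathcal B}P'_{\Psi(\zeta)}[\mathcal O]\,\pi(\Psi(\zeta))\,d\zeta\le\delta+e^\epsilon\Pr\nolimits_{\mathcal D'}[\mathcal O].$$
Averaging over the other servers' perturbations completes the proof. ∎

### B. Generalization Error Analysis

Suppose the original records are i.i.d. Let $J_{\rm pop}(w)$ be the expected logistic loss on the true labels plus $\frac\mu2\|w\|^2$, and let $w_{\rm pop}$ be its minimizer.

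**Theorem 4.** *Under the conditions of Theorem 3, almost surely*
$$\limsup_t\|w_i(t)-w^*\|^{1/t}\le\max\{r(f),\sqrt\rho\}\quad\text{for every }i,$$
*and $r(f)\le r_*+o(1)$ uniformly as $\tau\to0$. The common limit satisfies*
$$\mathbb E J_{\rm pop}(w^*)-J_{\rm pop}(w_{\rm pop})\le\frac{4\Lambda^2}{\mu nm}+\frac{400(\Lambda^2+\|w_{\rm pop}\|^2)\,d\log(64/\delta)}{\mu nm^2\epsilon^2}.$$

*Proof.* The rate statements follow from Lemma 1 and (5).

Write a bar for the average over servers. Put $b=\nabla\bar p(w_{\rm pop})$ and $D=\|w^*-w_{\rm pop}\|$. The function $\bar J+\bar p$ is $\frac{3\mu}4$-strongly convex, and $\|\nabla^2\bar p\|\le\mu/4$. Therefore
$$\bar J(w^*)-\bar J(w_{\rm pop})\le\|b\|D+\frac\mu8D^2-\frac{3\mu}8D^2\le\frac{\|b\|^2}\mu .$$
The perturbations are independent and centered, and the truncation in (8) retains probability at least $1/2$. Hence $\mathbb E\|b\|^2\le2ds^2(\Lambda^2+\|w_{\rm pop}\|^2)/n$.

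The modified loss is unbiased, so $\mathbb E\bar J(w)=J_{\rm pop}(w)$ for fixed $w$. For fixed perturbations, replacing one record moves $w^*$ by at most $4\Lambda/(\mu nm)$ and changes any loss value by at most $4\Lambda^2/(\mu nm)$. The expected generalization gap is at most this uniform stability bound [17], so
$$\mathbb E[J_{\rm pop}(w^*)-\bar J(w^*)]\le\frac{4\Lambda^2}{\mu nm}.$$
Adding the two estimates and substituting $s$ proves the claim. ∎

### C. Comparisons and Discussions

**Effect of the decay rate.** For $r_*^4<\rho\le r_*^2$, Theorems 3 and 4 give infinite-horizon DP with a convergence factor arbitrarily close to $r_*$. Decreasing $\rho$ below $r_*^4$ does not improve this factor, and by Corollary 1 it destroys the guarantee for small $\tau$ and large $m$. The error bound in [1, Theorem 1] restricts $\rho$ only from above, whereas privacy also restricts it from below.

**Adjacency.** Unlike [4]–[6], Theorem 3 allows an arbitrary replacement of a record. Theorem 1 explains the role of the affine adjacency in [5], [6], since under it the Hessians agree automatically. A change of label is affine for the logistic loss [18], but a change of features generally is not.

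**Accuracy.** For fixed $\Lambda$ and $\|w_{\rm pop}\|$, and under (10), Theorem 4 has the order of the optimal strongly convex rate for private federated learning without a trusted server [19], up to logarithms. Protecting the Hessian replaces $\Lambda^2$ by $\Lambda^2+\|w_{\rm pop}\|^2$ in the privacy term.

**Scope.** The lower bounds concern the iteration (2), in exact arithmetic, applied to the true loss plus a perturbation. They do not cover algorithms that stop reading the data or replace the loss by a surrogate. They show that any proposed $(\epsilon,\delta)$ fails at some finite horizon, without estimating that horizon. The constant in (10) depends on the dimension and the graph, and has not been optimized.

## VI. Conclusion

One-time objective perturbation combined with decaying message noise can protect an infinite ADMM transcript, but linear perturbations are not enough. For $\rho>r_*^4$ and large samples, the least dimension that works is exactly $d(d+3)/2$, and quadratic polynomials attain it. Below this threshold, small perturbations need a larger dimension, which tends to infinity as $\rho\to0$.

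The exact dimension for $\rho\le r_*^4$ remains open. So does the best dependence on $d$ and $\mathcal G$ in the sample-size condition (10).

## Appendix

### A. Proof of Lemma 1

(i) Following [14], put $Q(w,\gamma)=\beta w^{\mathrm T}L_+w+\beta^{-1}\gamma^{\mathrm T}L_-^\dagger\gamma$. Let $\underline cI\preceq H\preceq\overline cI$ and $e^+=A(H)e$. Equation (4) gives
$$Hw^++\gamma^++\beta L_+(w^+-w)=0. \tag{13}$$
Take the inner product with $w^+$ and use $\beta L_-w^+=\gamma^+-\gamma$. This yields
$$Q(e)-Q(e^+)=Q(e^+-e)+2(w^+)^{\mathrm T}Hw^+.$$
The right side controls $\|w^+\|^2$ and $\|L_+(w^+-w)\|^2$, and by (13) it also controls $\|\gamma^+\|^2$. It is therefore at least $2c\|e^+\|^2$ for a uniform $c>0$.

The norm $|e|_0^2=Q(e)+c\|e\|^2$ then satisfies $|e^+|_0^2+c\|e^+\|^2\le|e|_0^2$. So all these maps $A(H)$ contract $|\cdot|_0$ by a common factor $\theta_0<1$.

An eigenvector of $A$ with $w=0$ would have $w^+=0$ and $\gamma^+=\gamma$, hence eigenvalue $1$, which is impossible. Thus $r=\max_ir_i$.

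Finally, $(H+\beta L_++\beta L_-)^{-1}$ is block-diagonal, while $L_+-L_-$ has zero diagonal blocks. Therefore
$$\operatorname{tr}A=(n-1)d+\beta\operatorname{tr}\bigl[(H+\beta L_++\beta L_-)^{-1}(L_+-L_-)\bigr]=(n-1)d.$$
Since $\dim\mathcal X=(2n-1)d$, we get $r\ge(n-1)/(2n-1)\ge1/3$.

(ii) Let $H_t$ be the block-diagonal matrix whose $i$-th block averages $\nabla^2f_i$ over the segment from $w^*$ to $w_i(t+1)$. Then $\Phi(e_t)=A(H_t)e_t$, and so $\|w_i(t+1)-w^*\|\le C\|e_t\|$. Enlarge $\theta_0$ so that $\theta\le\theta_0<1$. Part (i) gives $\|e_t\|\le CY\theta_0^t$, and hence
$$\|A(H_t)-A\|\le C\min\{1,Y\theta_0^t\}.$$

The admissible matrices $A(H)$ with spectral radius at most $\theta_1$ form a compact set. Cauchy's formula on the circle of radius $\theta$ gives $\|A^t\|\le C\theta^t$ uniformly on this set. The norm $|e|_1=\sup_t\theta^{-t}\|A^te\|$ is thus uniformly equivalent to $\|e\|$, and
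$$|e_{t+1}|_1\le\theta\bigl(1+C\min\{1,Y\theta_0^t\}\bigr)|e_t|_1+C\|v_{t+1}\|.$$
We have $\sum_t\min\{1,Y\theta_0^t\}\le C\log Y$ and $\sum_t\theta^{-t}\|v_t\|\le CY$. Iterating gives $\|e_t\|\le CY^C\theta^t$. Since $Y\ge2$, the leading constants can be absorbed into the exponent. ∎

### B. Proof of Lemma 2

Work on the almost sure event where (6) holds, $\|\xi(t)\|=O(t)$, and the empirical correlations of $\xi$ at every fixed lag converge to their means. Since $R_{f_i}=\xi_i$, the function $f_i$ is plausible.

Let $g$ be plausible. Regard $G=(F_{f_i}-F_g)(u_i)$ as a function of the error $e$. Then
$$R_g(t+1)=\xi_i(t+1)+G(e_t)/(Vq^t),$$
so $G(e_t)=O(tq^t)$. By (3), $\nabla h(w_i(t))=O(tq^t)$. Letting $t\to\infty$ gives $G(0)=0$ and $\nabla h(w^*)=0$.

Let $\psi\in\mathcal P_1$ be the Taylor polynomial of a coordinate of $G$, and put $X_t=q^{-t}\psi(e_t)$. The Taylor remainder is negligible, so plausibility gives
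$$\frac1T\sum_{t\le T}X_t\,\xi_l(t+j)\to0\qquad(j\ge0). \tag{14}$$

Let $\sum_{k=0}^N\chi_kz^k$, with $\chi_N=1$, be the characteristic polynomial of $U$ on $\mathcal P_1$. Iterating (6),
$$\psi(e_{t+k})=U^k\psi(e_t)+\sum_{j=1}^kD(U^{k-j}\psi)(0)v_{t+j}+\text{negligible}.$$
Multiply by $\chi_kq^{-t}$ and sum over $k$. The Cayley–Hamilton theorem removes the terms $U^k\psi(e_t)$, leaving
$$\sum_{k=0}^N\chi_kq^kX_{t+k}=\sum_{j=1}^N\alpha_j\xi(t+j)+O(c^t),\qquad c<1.$$
The $\alpha_j$ are row vectors that do not depend on $t$, and $\alpha_N=Vq^{N-1}D\psi(0)B$.

Multiply by $\xi_l(t+N)^{\mathrm T}$ and average over $t$. The left side tends to $0$ by (14). The right side tends to the $l$-th block of $\alpha_N$. Since the coordinate was arbitrary, the $l$-th block of $DG(0)B$ vanishes.

Adding $B\xi$ to the state changes $u_i=-\gamma_i+\beta(L_+\tilde w)_i$ by
$$\beta((L_+-L_-)\xi)_i=2\beta\sum_{l'\in\mathcal N_i}\xi_{l'}.$$
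The vanishing block is therefore
$$2\beta\bigl[(\nabla^2f_i(w^*)+2\beta N_iI)^{-1}-(\nabla^2g(w^*)+2\beta N_iI)^{-1}\bigr].$$
Thus $\nabla^2h(w^*)=0$. ∎

### C. Proof of Lemma 3

(i) Take a basis of the span of $\psi,U\psi,\dots$, which lies in $\mathcal P_2$. By (6), the vector of its values at $e_t$ obeys a linear recursion with spectral radius $\nu<q$ and negligible forcing. It is therefore negligible.

(ii) The same span contains a nonzero eigenvector $\varphi=\sum_kc_kU^k\psi$ whose eigenvalue $\lambda$ has modulus $\nu$. By (6),
$$\varphi(e_t)=\sum_kc_k\psi(e_{t+k})+o(\nu^t).$$
It suffices to show that $\lambda^{-t}\varphi(e_t)$ has a nonzero limit.

In a norm $|\cdot|$ adapted to $A$, the map $\Phi$ extends holomorphically to a complex ball about $0$ on which $|\Phi(z)|\le\theta|z|$. Let $\mathcal U$ be the open ball of half that radius. Choose $q'\in(q,\theta)$ with $q'\theta^{j-1}<\nu$, and put
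$$\omega_T=\sup_{k\ge0}(q')^{-k}|v_{T+k+1}|.$$
Almost surely $\omega_T\to0$.

For $z\in\mathcal U$, set $z_0=z$ and $z_{k+1}=\Phi(z_k)+v_{T+k+1}$. If $\omega_T$ is small, this sequence stays in the larger ball, and $|z_k|\le C(|z|+\omega_T)\theta^k$. Since $\varphi\in\mathcal P_j$ and $U\varphi=\lambda\varphi$,
$$|\varphi(z_{k+1})-\lambda\varphi(z_k)|\le C(|z|+\omega_T)^{K+1}\theta^{(K+1)k}+C\omega_T(q'\theta^{j-1})^k .$$
Both geometric ratios are less than $\nu$. Hence $Z_T(z)=\lim_k\lambda^{-k}\varphi(z_k)$ exists uniformly on $\mathcal U$, is holomorphic, and satisfies
$$|Z_T(z)-\varphi(z)|\le C(|z|^{K+1}+\omega_T).$$
The nonzero polynomial $\varphi$ has degree at most $K$, so $|\varphi(z)|>C|z|^{K+1}$ at some point of $\mathcal U$. Therefore $Z_T\not\equiv0$ whenever $\omega_T$ is below a deterministic level $\bar\omega>0$. Its real zeros then have Lebesgue measure zero. Taking $v\equiv0$ proves the noise-free assertion.

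For $T\ge2$, the state $(\tilde w(T),\beta L_-\sum_{t\le T}\tilde w(t))$ is the image of the first $T$ messages under a linear map onto $\mathcal X$. So $e_T$ has a density. It is also independent of the later noise, which determines $Z_T$ and $\omega_T$. For each $T\ge2$, the event
$$\{\omega_T<\bar\omega,\ e_T\in\mathcal U,\ Z_T(e_T)=0\}$$
thus has probability zero. Almost surely its first two conditions hold for large $T$, and then $\lim_t\lambda^{-t}\varphi(e_t)=\lambda^{-T}Z_T(e_T)\ne0$. ∎

### D. Proof of Lemma 4

By (1), each component of $\Theta$ has norm at most $2\Lambda/m\le\tau/2$. Hence $\pi(\Psi(\zeta))>0$. The definition of $\Psi$ gives
$$\nabla h(w)=\nabla\Delta(w)-\nabla\Delta(w^*)-\nabla^2\Delta(w^*)(w-w^*).$$
Since $\|\nabla^3\Delta\|\le2/m$, this proves (9).

In particular, the profile with $J_i'+p_{\Psi(\zeta)}$ has the same unique optimum $w^*$. Thus $\Psi(\zeta)$ determines $w^*$, and hence determines $\zeta=\Psi(\zeta)-\Theta(w^*)$. So $\Psi$ is injective.

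By the implicit function theorem, $w^*(\zeta)$ is smooth, with
$$Dw^*[\dot\eta,\dot E]=-\Bigl(\sum_l\nabla^2f_l(w^*)\Bigr)^{-1}(\dot\eta+\dot Ew^*).$$
For $b\in\mathbb R^d$, we have $D\Theta(w^*)[b]=(-Ww^*,W)$ with $W=\nabla^3\Delta(w^*)[b]$. Therefore $Dw^*\circ D\Theta=0$. It follows that $(D\Psi-I)^2=0$, and so $\det D\Psi=1$. ∎
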